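# Online Conformal Prediction with Tunable Prediction Set Size: Independent Errors at the Sharp Iterated-Logarithm Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When conformal prediction is run online at a fixed level on i.i.d. data, its errors are independent. In the *Tunable Prediction Set Size* (TPSS) setting, the user fixes a size budget and the level must be learned from the data. Existing TPSS methods do not retain the independence guarantee. We show that it can be retained, and we determine its first-order cost.

For i.i.d. data, we construct two randomized predictors whose errors, given the entire sequence of reported levels $A_1,A_2,\dots$, are exactly independent Bernoulli$(A_t)$ variables. Both respect the budget in all rounds with any prescribed probability below one, and almost surely exceed it only finitely often. The first allows the model to be retrained at doubling times and the level to depend on the input through a finite partition. The second uses a fixed score. If the set allowed by the budget misses the label with probability $p\in(0,1)$, then almost surely

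$$\limsup_{t\to\infty}\frac{A_t-p}{\sqrt{2p(1-p)\log\log t/t}}\le 2 .$$

The constant is sharp. On families where that set is optimal and all inputs are equally difficult, no sequentially valid predictor with finitely many budget violations does better, outside a Lebesgue-null set of $p$. Merely bounding $p$ from above requires the same constant, so exact independence costs nothing to first order.

## 1 Introduction

Conformal Prediction (CP) turns the output of any model into a prediction set with a distribution-free guarantee (Vovk et al., 2005). The strongest form of that guarantee is sequential. If smoothed CP is run online at level $\alpha$ on i.i.d. data, its errors are independent Bernoulli$(\alpha)$ variables (Vovk, 2002). A user therefore knows the exact law of the number of errors over any period, and can audit a deployed system with exact tests.

Many applications fix the size of the set instead of its level. Backward Conformal Prediction handles this with e-values, which allow the level to be chosen after seeing the data (Gauthier et al., 2025a;b; see also Koning & van Meer, 2025). Later work tightens its levels (Liu et al., 2026) and treats covariate shift (Meghrazi & Li, 2026). Another route uses confidence bands that hold simultaneously over levels (Sarkar & Kuchibhotla, 2023). Our starting point is Anonymous (2027), which calls this the TPSS problem. That paper notes that e-value methods give up the independence of errors, and proposes Tunable-sCP (TsCP) in order to stay within split CP (sCP). It proves a marginal coverage identity containing a correction term, and an asymptotic size guarantee for one test point. It does not prove independence, and the errors of TsCP are in fact dependent (Section 3).

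Sequential work on CP addresses other guarantees. Adaptive conformal methods control the long-run error frequency at a fixed target (Gibbs & Candès, 2021; Gui et al., 2026). Confidence sequences (Darling & Robbins, 1967; Howard et al., 2021) and anytime-valid risk control (Hultberg et al., 2026) are valid outside a failure event that the user cannot observe. To our knowledge, it was not known whether a level learned from a size budget is compatible with independent errors.

**Contribution.** We answer this question for i.i.d. data. The paper is organized as follows:

1. In Section 3, we explain why neither a fixed split nor a confidence sequence gives independent errors.
2. In Section 4, we present *Reservoir-CP*. It has exactly independent errors and explicit finite-sample size control. It supports retraining, and levels that vary across the cells of nested finite partitions.
3. In Section 5, we present *Masked-CP*, our main result. For a fixed score, it has the same validity and size control, and attains the constant $2$ in the law of the iterated logarithm. It protects its levels with noise whose log-density is convex on each side of the origin.
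4. In Section 6, we give lower bounds on homogeneous families. A budget that holds with certainty forces uninformative levels, and the constant $2$ cannot be improved outside a null set of parameters. Both bounds hold under a validity requirement weaker than independence.

We build on several known ideas. Reservoir-CP repeats the two-way split of TsCP inside Mondrian CP (Vovk et al., 2005). The weights in Masked-CP follow the principle of weighted CP (Tibshirani et al., 2019; Barber & Tibshirani, 2025). Adding noise to preserve conditional inference comes from selective inference (Tian & Taylor, 2018), and removing noise gradually comes from differential privacy (Koufogiannis et al., 2016; Whitehouse et al., 2022). Our lower bounds are relatives of those of Dantzig (1940) and Farrell (1964). All proofs are in the Appendix.

## 2 Preliminaries

**Online Conformal Prediction.** Observations $Z_t=(X_t,Y_t)$ arrive one at a time. Let $s(x,y)$ be a real-valued score, and let $\xi$ be an independent uniform variable on $[0,1]$. The *smoothed p-value* of a point $z$ against $z_1,\dots,z_m$ is

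$$\frac{\#\{i:s(z_i)>s(z)\}+\xi\,\big(1+\#\{i:s(z_i)=s(z)\}\big)}{m+1}. \tag{1}$$

**Theorem 2.1** (Vovk, 2002; Vovk et al., 2005)**.** *If $z,z_1,\dots,z_m$ are i.i.d., then (1) is uniform on $[0,1]$ and independent of the multiset of all $m+1$ points. For an i.i.d. sequence, the p-values of each point against its predecessors, computed with fresh $\xi$, are i.i.d. uniform.*

**Online TPSS.** Let $\mathcal S(x)$ be a size budget, where size is monotone under inclusion. In round $t$, a predictor uses $Z_1,\dots,Z_{t-1}$, $X_t$ and its own randomness to output a set $C_t$ and a level $A_t\in[0,1]$. Write $\mathrm{err}_t=\mathbf 1\{Y_t\notin C_t\}$. Round $t$ is an *overflow* if $|C_t|>\mathcal S(X_t)$.

We call a score *aligned* if its *budget set*

$$B(x)=\{y:s(x,y)\le0\}$$

satisfies $|B(x)|\le\mathcal S(x)$. Examples are $|y-\hat f(x)|-\mathcal S(x)/2$ in regression, and the rank of $y$ minus $\mathcal S(x)$ in classification. For a fixed aligned score, put

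$$M_t=\mathbf 1\{Y_t\notin B(X_t)\},\qquad K_t=\sum_{u\le t}M_u,\qquad p=\mathbb P(M_t=1),$$

and

$$\sigma(p)=\sqrt{p(1-p)},\qquad r(t)=\sqrt{2\log\log t/t}.$$

**Definition 2.2** (Independent errors)**.** A predictor has *independent errors* if, under every i.i.d. law, there are i.i.d. uniform variables $U_1,U_2,\dots$, independent of the whole sequence $(A_t)_{t\ge1}$, such that $\mathrm{err}_t=\mathbf 1\{U_t\le A_t\}$.

This implies $\mathbb P(Y_t\in C_t)=1-\mathbb E[A_t]$, with no correction term or Taylor approximation. For positive levels it also implies $\mathbb E[\mathrm{err}_t/A_t]=1$, the criterion used by e-value methods. Moreover, given the levels, the number of errors in any set of rounds selected from the levels is a sum of independent Bernoulli variables with known means.

## 3 Extension of Existing Approaches to the Online TPSS Problem

**Why a fixed split fails.** Consider TsCP with absolute residuals, continuous scores and a constant budget. Its level is then the same for every test point. Given that level, and provided the threshold is finite, the realized miscoverage has a nondegenerate Beta law. All test points share this random miscoverage, so their errors are positively correlated.

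**Why a confidence sequence fails.** One could always output $B(X_t)$ and report $K_{t-1}/(t-1)$ plus a deterministic margin. The levels then reveal the errors. Also, $A_t<p$ with positive probability, and nothing corrects the sets on that event.

The level must contain information about $p$, but conditioning on it destroys the symmetry between old observations and the new one. Our first method restores this symmetry by separating the data. Our second computes the asymmetry and corrects for it.

## 4 Reservoir-CP: Independent Errors with Tunable Prediction Set Size

### 4.1 Methodology

Every new observation enters a *reservoir*, stored as a multiset. Fix $\beta\in(0,1)$. Epoch $j\ge1$ consists of the rounds $2^{j-1}\le t<2^j$ and has three steps.

1. **Train.** An arbitrary learner, which sees only previously released multisets, chooses an aligned score $s_j$ with budget set $B_j$. It also chooses a finite partition $\Pi_j$ of the input space that refines $\Pi_{j-1}$, where $\Pi_0$ is trivial.

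2. **Release.** Each point in the reservoir is removed and released independently with probability $1/2$. For a cell $D\in\Pi_j$, let $m^a$ and $m^c$ count its newly released and retained points. Let $\hat p^a$ be the fraction of the former with $s_j>0$. With $\lambda_j=\log(3j(j+1)|\Pi_j|/\beta)$, set
$$\alpha_j(D)=\min\Big\{1,\ \hat p^a+\sqrt{\frac{\lambda_j}{2m^a}}+\sqrt{\frac{\lambda_j}{2m^c}}+\frac1{m^c}\Big\}.$$
If either count is zero, set $\alpha_j(D)=1$.

3. **Predict.** In each round, let $D$ be the cell of $X_t$ and report $A_t=\alpha_j(D)$. Output the labels $y$ for which the p-value (1) of $(X_t,y)$, against the reservoir points in $D$, exceeds $A_t$. Then add $Z_t$ to the reservoir.

Every observation receives a prediction, and every observation is eventually released for training.

### 4.2 Theoretical Analysis

**Assumption 4.1.** *The observations are i.i.d. on a standard Borel space, and all scores, partitions and learning rules are measurable.*

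**Discussion of Assumption 4.1.** Ties are allowed. We need no regularity of the size function or of the conditional law of the score.

**Theorem 4.2** (Validity and size control of Reservoir-CP)**.** *Under Assumption 4.1, the following hold for every learner.*

*(i) Reservoir-CP has independent errors.*

*(ii) Let $p_j(D)=\mathbb P(Y\notin B_j(X)\mid X\in D)$ for a fresh observation. With probability at least $1-\beta/(j(j+1))$, we have $C_t\subseteq B_j(X_t)$ throughout epoch $j$, and every cell with $m^a,m^c\ge1$ satisfies*

$$0\le\alpha_j(D)-p_j(D)\le\sqrt{\frac{2\lambda_j}{m^a}}+\sqrt{\frac{\lambda_j}{2m^c}}+\frac1{m^c}.$$

*Hence there is no overflow with probability at least $1-\beta$, and almost surely there are only finitely many.*

The proof is in Appendix A.1. For a fixed partition, the excess level is almost surely $O(r(t))$. However, the level pays separately for the sampling errors of two subsamples. The next section removes this loss.

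## 5 Sharp Levels via Masked-CP

### 5.1 Methodology

Fix an aligned score. Masked-CP computes its level from all past observations, after masking their miss rate with noise.

**Choice of noise.** The following heuristic motivates the construction and is not used in the proofs. Suppose the published estimate of $p$ is perturbed by $w$ standard errors, where $w$ has density $e^{-\phi(w)}$. Conditioning on the published value moves the weight that CP assigns to misses to about $|w|+|\phi'(w)|$ standard errors from that value. To hold this distance at a margin $\delta$, we need $|\phi'(w)|=\delta-|w|$. Such noise exceeds $\delta$ with probability about $e^{-\delta^2/2}$, which matches the failure probability of an ordinary confidence bound with the same margin.

**Parameters.** Define

$$\delta_j=1+\sqrt{2\log j},\qquad n_1=1,\qquad n_{j+1}=\lceil(1+1/\delta_j)\,n_j\rceil .$$

Then $n_{j+1}/n_j\to1$ and $\log\log n_j\sim\log j$, and $n_j$ grows faster than any power of $j$. For $x\in[0,1]$ and $w\in\mathbb R$, put

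$$\sigma_j(x)=\sqrt{x(1-x)+1/\delta_j},\qquad h_j(x)=\int_{1/2}^x\frac{du}{\sigma_j(u)},\qquad c_j(w)=\int_0^{|w|}(\delta_j-u)_+\,du .$$

Fix a large starting index $j_0$. For $i\ge j_0$, take the following variables, independent of each other and of the data:

- $G_i\sim N(0,v_i)$, where $v_i=(\delta_in_i)^{-1}-(\delta_{i+1}n_{i+1})^{-1}$.
- $\zeta_i$, which has density $\delta_i^{-6}e^{-c_i(w)}$ on $[-2\delta_i,2\delta_i]$ and its remaining mass at $0$.

**Reference model.** For $j\ge j_0$, define the messages

$$L_j=h_j(K_{n_j}/n_j)+\sum_{i\ge j}\big(G_i+\zeta_i/\sqrt{n_i}\big). \tag{2}$$

For $t\ge n_j$, let $f_{j,t}(k)$ be the joint density of $(L_{j_0},\dots,L_j)$ when $(M_1,\dots,M_t)$ is a uniformly random binary string with $k$ ones. We suppress the message arguments. This density is positive and does not involve $p$. Set $f_{j_0-1,t}\equiv1$. Conditioning on the last bit gives, for $t>n_j$,

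$$t\,f_{j,t}(k)=k\,f_{j,t-1}(k-1)+(t-k)\,f_{j,t-1}(k). \tag{3}$$

**Levels.** The predictor uses (2) only to define these densities. After round $n_j$, it draws $L_j$ with fresh randomness from the conditional density

$$f_{j,n_j}(K_{n_j})\,/\,f_{j-1,n_j}(K_{n_j}), \tag{4}$$

with the earlier messages held at their drawn values. Let $z_j\in[0,1]$ minimize $|h_j(z)-L_j|$. For $n_j<t\le n_{j+1}$, it reports

$$A_t=\min\{1,z_j+b_j\},\qquad b_j=\frac{(\delta_j+2\delta_j^{2/3})\,\sigma_j(z_j)+1}{\sqrt{n_j}}.$$

**Sets.** In the same rounds, define the weight

$$\rho_t(k)=\frac{k\,f_{j,t-1}(k-1)}{t\,f_{j,t}(k)}.$$

Let $\Theta_t(y)$ be the p-value (1) of $(X_t,y)$ against the earlier observations on the same side of the threshold $s=0$. Output $C_t=\{y:U_t(y)>A_t\}$, where

$$U_t(y)=\begin{cases}\rho_t(K_{t-1}+1)\,\Theta_t(y),&y\notin B(X_t),\\[2pt] \rho_t(K_{t-1})+\big(1-\rho_t(K_{t-1})\big)\Theta_t(y),&y\in B(X_t).\end{cases} \tag{5}$$

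For $t\le n_{j_0}$, use $\rho_t(k)=k/t$ and $A_t=1$.

### 5.2 Theoretical Analysis

**Theorem 5.1** (Independent errors at the sharp rate)**.** *For every $\beta\in(0,1)$ there is a $j_0$, depending only on $\beta$, such that the following hold under Assumption 4.1 for every fixed aligned score.*

*(i) Masked-CP has independent errors.*

*(ii) With probability at least $1-\beta$, $C_t\subseteq B(X_t)$ for all $t$. Almost surely, this inclusion holds for all but finitely many $t$.*

*(iii) If $0<p<1$, then almost surely $A_t\ge p$ for all large $t$, and*

$$\limsup_{t\to\infty}\frac{A_t-p}{\sigma(p)\,r(t)}\le2 .$$

The proof is in Appendices A.2–A.4. A user who wants to spend the whole budget can output $C_t\cup B(X_t)$. The errors are then dominated by independent ones, and with probability at least $1-\beta$ the output equals $B(X_t)$ in every round.

**Input-dependent levels.** For a fixed finite partition $\Pi$, run one copy of Masked-CP in each cell, with parameter $\beta/|\Pi|$. Given the sequence of cells, the copies receive independent i.i.d. streams. Parts (i) and (ii) therefore persist. Part (iii) holds in each cell $D$ of positive probability, with $p$ replaced by the miss rate of the cell and $t$ by $t\,\mathbb P(X\in D)$.

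## 6 Optimality of the Guarantees

Our lower bounds need less than independence. Call a predictor *sequentially valid* under a law if there are a filtration $(\mathcal H_t)$ and adapted variables $e_t\in\{0,1\}$ such that $A_t$ is $\mathcal H_{t-1}$-measurable and

$$\mathrm{err}_t\le e_t,\qquad\mathbb E[e_t\mid\mathcal H_{t-1}]\le A_t .$$

Independent errors imply this, as does domination by independent errors.

Let $I\subseteq(0,1)$ be an open interval. Call a family $(P_p)_{p\in I}$ *homogeneous* if:

- $\mathbb P(M=1\mid X)=p$;
- the law of $X$, and the law of $Y$ given $(X,M)$, do not depend on $p$;
- no set of size at most $\mathcal S(x)$ has conditional probability above $1-p$ given $X=x$.

For example, let $B$ contain $k$ of $N$ labels, with budget $k$. Let $Y$ be uniform inside and outside $B$, and take $I=(0,1-k/N)$.

**Theorem 6.1** (Lower bounds)**.** *Let a predictor be sequentially valid under i.i.d. sampling from every member of a homogeneous family.*

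*(i) If round $t$ has overflow probability zero for every $p\in I$, then $A_t\ge\sup I$ almost surely.*

*(ii) For every $p\in I$, almost surely on the event of finitely many overflows, $\sum_t(p-A_t)_+^2<\infty$.*

*(iii) For Lebesgue-almost every $p\in I$, almost surely on that event,*

$$\limsup_{t\to\infty}\frac{A_t-p}{\sigma(p)\,r(t)}\ge2 .$$

The proof is in Appendix A.5. Part (i) shows that $\beta=0$ is impossible for informative levels. The proof of (iii) uses only the conclusion of (ii). It therefore applies to any sequence of estimates that eventually lies above $p$. In this sense Masked-CP obtains exact independence at no first-order cost.

## 7 Conclusion

For i.i.d. data, a size budget that may fail with small probability is compatible with exactly independent errors. For a fixed score, the optimal almost-sure constant for the excess level is $2$, in the sense of Theorems 5.1 and 6.1.

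The results have three limitations. Independence holds given the levels, and not given the inputs or the sets. Masked-CP is an asymptotic construction whose analysis needs a very long initial phase, so Reservoir-CP is the method to use at practical sample sizes. Finally, we do not determine the sharp constant when the score is retrained indefinitely.

# Appendix

## A Theoretical Proofs

### A.1 Proof of Validity and Size Control - Theorem 4.2

Let the *record* consist of the learner's choices, the released multisets, the cell of each $X_t$ at its arrival, and all cell counts of the reservoir so far. The levels are functions of the record.

**Step 1: An invariant.** Given the record, the reservoir is a union of independent i.i.d. samples, one from each conditional law $P(\cdot\mid X\in D)$, with the recorded sizes. Every operation preserves this property:

- The learner uses only the record and independent randomness.
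- Given its subcell counts, an i.i.d. sample from a cell is a union of independent i.i.d. samples from the subcells.
- Given their sizes, the released and retained parts of a cell are independent i.i.d. samples.
- Given its cell, a new observation is an independent draw from that cell.

**Step 2: Independence.** Let $U_t$ be the p-value of the true label, so that $\mathrm{err}_t=\mathbf 1\{U_t\le A_t\}$. Call the pair (record, reservoir) the *state*. We show by induction that the p-values computed so far are i.i.d. uniform and independent of the current state.

Training and release transform the state using fresh randomness, so they preserve the claim. In round $t$, both $U_t$ and the new state are functions of the old state, $Z_t$ and $\xi_t$. These are jointly independent of $U_1,\dots,U_{t-1}$. By Step 1 and Theorem 2.1, $U_t$ is uniform and independent of the new state. This completes the induction. The record contains all past levels, so letting $t\to\infty$ proves (i).

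**Step 3: Size control.** Condition on the record in epoch $j$ after the counts $m^a,m^c$ are known, but before the released values are added. Fix a cell with positive counts, and write $q=p_j(D)$. By Hoeffding's inequality,

$$|\hat p^a-q|\le\sqrt{\lambda_j/(2m^a)}$$

except with probability $2e^{-\lambda_j}$.

Let $k_m$ count the misses of $B_j$ among the retained points and subsequent arrivals in the cell, once these number $m$. The averages $k_m/m$ form a reverse martingale. By Doob's inequality and Hoeffding's lemma,

$$\sup_{m\ge m^c}k_m/m\le q+\sqrt{\lambda_j/(2m^c)}$$

except with probability $e^{-\lambda_j}$.

On these events, the stated bounds on $\alpha_j(D)$ hold. Also, each label outside $B_j(X_t)$ has p-value at most $(k_m+1)/(m+1)\le\alpha_j(D)$, so it is excluded. Cells with a zero count have level $1$ and produce empty sets. The total failure probability is at most $3|\Pi_j|e^{-\lambda_j}=\beta/(j(j+1))$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

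### A.2 Proof of Independence - Theorem 5.1(i)

Given the sequence $(M_t)$, the observations on the two sides of the threshold form two independent i.i.d. sequences. By Theorem 2.1, the variables $\Theta_t(Y_t)$ are i.i.d. uniform and independent of $(M_t)$. Write $U_t=U_t(Y_t)$, so that $\mathrm{err}_t=\mathbf 1\{U_t\le A_t\}$.

**Lemma A.1.** *Suppose $t$ rounds are complete and $L=(L_{j_0},\dots,L_j)$ are the messages drawn so far. Then $U_1,\dots,U_t$ are i.i.d. uniform and independent of $(L,K_t)$. The pair $(L,K_t)$ has the same density as in the reference model, namely*

$$Q_t(k)=\binom tk p^k(1-p)^{t-k}f_{j,t}(k).$$

*Proof.* We use induction over rounds and message draws. A draw from (4) does not use the earlier $U$'s, and it replaces $f_{j-1,n_j}$ by $f_{j,n_j}$ in the joint density.

Now consider round $t$. The joint densities of $(L,U_1,\dots,U_{t-1})$ together with $\{K_t=k,M_t=1\}$ and with $\{K_t=k,M_t=0\}$ are, respectively,

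$$pQ_{t-1}(k-1)=\rho_t(k)Q_t(k),\qquad(1-p)Q_{t-1}(k)=(1-\rho_t(k))Q_t(k). \tag{6}$$

Here we used (3). Hence, given $L$, $U_1,\dots,U_{t-1}$ and $K_t=k$, the bit $M_t$ is Bernoulli$(\rho_t(k))$. By (5), $U_t$ is uniform on $[0,\rho_t(k)]$ when $M_t=1$, and uniform on $[\rho_t(k),1]$ otherwise. So it is conditionally uniform on $[0,1]$. ∎

The levels are functions of the messages. Letting $t\to\infty$ in Lemma A.1 proves Theorem 5.1(i).

### A.3 Properties of the Noise

In this section and the next, $j\ge j_0$, and $j_0$ exceeds a sufficiently large absolute constant. Write $\delta=\delta_j$, $n=n_j$ and $c=c_j$. The notation $\tilde O(u)$ means a quantity bounded in absolute value by $C\delta^Cu$, for an absolute constant $C$. In particular, $\tilde O(1)=o(\sqrt n)$.

The noise in (2) equals $W/\sqrt n$, where

$$W=G+J,\qquad G=\sqrt n\sum_{i\ge j}G_i\sim N(0,1/\delta),\qquad J=\sum_{i\ge j}\gamma_i\zeta_i,\qquad\gamma_i=\sqrt{n/n_i}.$$

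Define $\mu(w)=\delta\,\mathbb E[G\mid W=w]$.

**Lemma A.2.**

*(a) $|J|\le16\delta^2$ and $\mathbb E\,e^{c(J)}\le2$.*

*(b) $|\mu(w)|\le\delta-|w|+\delta^{2/3}$ whenever $|w|\le\delta$.*

*(c) $\mathbb E\big[(1+|W|)^3\,\mathbf 1\{|W|>\delta\}\big]=\tilde O\big(e^{-\delta(\delta-1)/2}\big)$.*

*Proof.* (a) We have $\gamma_{i+1}\le\gamma_i(1-1/(4\delta_i))$ and $\delta_{i+1}\le\delta_i+1/i$. For large $i$, these give $\gamma_{i+1}\delta_{i+1}^2\le\gamma_i\delta_i^2(1-1/(8\delta_i))$. Telescoping yields

$$\sum_{i\ge j}\gamma_i/\delta_i\le4,\qquad\sum_{i\ge j}\gamma_i\delta_i\le8\delta^2. \tag{7}$$

The second bound gives $|J|\le16\delta^2$.

The function $c$ is even, subadditive and $\delta$-Lipschitz. Also, $c(\gamma_iw)\le c_i(w)$ for $i\ge j$. Using $e^u-1\le ue^u$,

$$\mathbb E\,e^{c(\gamma_i\zeta_i)}-1\le\delta_i^{-6}\int_{-2\delta_i}^{2\delta_i}c(\gamma_iw)\,dw\le8\gamma_i\delta_i^{-3}.$$

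Independence, subadditivity and (7) give $\mathbb E\,e^{c(J)}\le e^{32/\delta^2}\le2$.

(b) By (7), $\mathbb E|J-\zeta_j|\le8\sum_{i>j}\gamma_i\delta_i^{-4}\le32\delta^{-3}$. Thus $|J-\zeta_j|\le1/\delta$ with probability at least $1/2$. Since $c$ is $\delta$-Lipschitz, the law of $J$ dominates the measure

$$(2e)^{-1}\delta^{-6}e^{-c(u)}\,du\qquad\text{on }|u|\le2\delta-1. \tag{8}$$

Fix $|w|\le\delta$, and set

$$F(g)=\delta g^2/2+c(w-g),\qquad g_0=\frac{\delta-|w|}{\delta-1}\in[0,2].$$

For almost every $g\ge g_0$,

$$F'(g)\ge\delta g-(\delta-|w-g|)_+\ge\delta g-(\delta-|w|+g)=(\delta-1)(g-g_0).$$

Therefore $F(g)\ge F(g_0)+(\delta-1)(g-g_0)^2/2$ for $g\ge g_0$.

Let $\psi(g)=\mathbf 1\{g>g_0\}\,e^{(\delta-1)(g-g_0)^2/2}$. By Bayes' formula,

$$\mathbb E[\psi(G)\mid W=w]=\frac{\mathbb E\big[\psi(w-J)\,e^{-\delta(w-J)^2/2}\big]}{\mathbb E\big[e^{-\delta(w-J)^2/2}\big]}.$$

The numerator is at most $e^{-F(g_0)}\,\mathbb E\,e^{c(J)}\le2e^{-F(g_0)}$. On $[g_0,g_0+1/\delta]$ we have $F\le F(g_0)+4$. By (8), the denominator is therefore at least $(2e^5)^{-1}\delta^{-7}e^{-F(g_0)}$. It follows that

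$$\mathbb E\big[e^{(\delta-1)(G-g_0)_+^2/2}\mid W=w\big]\le1+4e^5\delta^7.$$

Jensen's inequality now gives

$$\mu(w)\le\delta g_0+O\big(\sqrt{\delta\log\delta}\big)\le\delta-|w|+\delta^{2/3}.$$

The noise is symmetric, so $\mu$ is odd, and (b) follows.

(c) When $|W|>\delta$ we have $c(W)=\delta^2/2$. Hence

$$\mathbf 1\{|W|>\delta\}\le e^{c(J)+\delta|G|-\delta^2/2}.$$

By (a), $(1+|W|)^3=\tilde O(e^{3|G|})$. The claim follows from the independence of $G$ and $J$, part (a), and the bound

$$\mathbb E\,e^{(\delta+3)|G|}\le2e^{(\delta+3)^2/(2\delta)}=O(e^{\delta/2}).\qquad∎$$

### A.4 Proof of Size Control and the Rate - Theorem 5.1(ii) and (iii)

Assume for now that $0<p<1$. Fix $j$, and write

$$L=(L_{j_0},\dots,L_j),\qquad K=K_n,\qquad x=K/n,\qquad\bar a=z_j+b_j,\qquad a=\bar a-n^{-1/2}.$$

Since $\delta^{-1/2}\le\sigma_j\le1$, we have $n^{-1/2}\le a\le2$ and $\bar a\le2a$.

**Step 1: Reduction of an epoch to its first round.** For $t\ge n$, with $Q_t$ defined from this same $L$, put

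$$\Omega_t=\frac{Q_{t+1}(K_t+1)}{p\,Q_t(K_t)},\qquad\Xi=\frac{(1/a-\Omega_n)_+}{1/a-1/\bar a}.$$

For $n\le t<n_{j+1}$, equation (6) gives $\Omega_t=1/\rho_{t+1}(K_t+1)$. By (5), $C_{t+1}\not\subseteq B(X_{t+1})$ therefore requires $\Omega_t<1/\bar a$.

Let $\nu$ be the Binomial$(t-n,p)$ mass function. Then $Q_t=Q_n*\nu$ and $Q_{t+1}=Q_{n+1}*\nu$. Consequently,

$$\mathbb E[\Omega_n\mid L,K_t=k]=\frac{\sum_{i=0}^nQ_{n+1}(i+1)\,\nu(k-i)}{p\,Q_t(k)}\le\frac{Q_{t+1}(k+1)}{p\,Q_t(k)}.$$

So $\Omega_t<1/\bar a$ implies $\mathbb E[\Xi\mid L,K_t]>1$. These conditional expectations form a nonnegative reverse martingale for the $\sigma$-fields generated by $(L,K_t,M_{t+1},M_{t+2},\dots)$. Similarly, $\mathbb E[\Omega_n\mid L]\le1/p$, so $p>\bar a$ implies $\mathbb E[\Xi\mid L]>1$. Doob's and Markov's inequalities give

$$\mathbb P\big(C_t\not\subseteq B(X_t)\text{ for some }n_j<t\le n_{j+1}\big)\le\mathbb E\,\Xi,\qquad\mathbb P(p>z_j+b_j)\le\mathbb E\,\Xi. \tag{9}$$

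By Lemma A.1, we may compute $\mathbb E\,\Xi$ in the reference model. Define

$$\omega=(n-K)\Big(\frac{f_{j,n}(K+1)}{f_{j,n}(K)}-1\Big),$$

with $\omega=0$ if $K=n$. Equation (3) gives $\Omega_n=(n+1+\omega)/(K+1)$. Hence

$$\Xi\le\frac{2a\sqrt n}{K+1}\,\big(K+1-a(n+1+\omega)\big)_+. \tag{10}$$

**Step 2: The effect of one additional miss.** Let $\Lambda(m)$ be the density of $L$ given the string $m\in\{0,1\}^n$ and all the $\zeta_i$. Let $M=(M_1,\dots,M_n)$, and let $M^u$ be $M$ with bit $u$ set to one. Each string with $K+1$ ones arises from exactly $K+1$ strings with $K$ ones, and $(K+1)\binom n{K+1}=(n-K)\binom nK$. Therefore

$$\omega=\mathbb E\Big[\sum_{u:M_u=0}\Big(\frac{\Lambda(M^u)}{\Lambda(M)}-1\Big)\,\Big|\,L,K\Big]\ge\mathbb E\Big[\sum_{u:M_u=0}\log\frac{\Lambda(M^u)}{\Lambda(M)}\,\Big|\,L,K\Big]. \tag{11}$$

For $j_0\le i\le j$, put $x_i=K_{n_i}/n_i$ and $\Delta_i=h_i(x_i+1/n_i)-h_i(x_i)$, with $\Delta_i=0$ if $x_i=1$. Then

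$$0\le n_i\Delta_i\le\sqrt\delta,\qquad n_i(1-x_i)\Delta_i=\frac{1-x_i}{\sigma_i(x_i)}+\tilde O(1/n_i). \tag{12}$$

Given $M$ and the $\zeta_i$, the differences $L_i-L_{i+1}$ for $i<j$, together with $L_j$, are independent Gaussians. Their variances are $v_i$ and $1/(\delta n)$. Changing $M$ to $M^u$ shifts their means by

$$d_{i,u}=\mathbf 1\{u\le n_i\}\Delta_i-\mathbf 1\{u\le n_{i+1}\}\Delta_{i+1}$$

and by $\Delta_j$, respectively. The sum of logarithms in (11) thus equals

$$(n-K)\big(\delta\sqrt n\,\Delta_jG-\delta n\Delta_j^2/2\big)+\sum_{i=j_0}^{j-1}T_i,\qquad T_i=\frac1{v_i}\sum_{u:M_u=0}\big(G_id_{i,u}-d_{i,u}^2/2\big).$$

Conditioning on $(L,K)$ is the same as conditioning on $K$, the differences and $W$. The pair $(G,J)$ is independent of $M$ and of all noise variables with index below $j$. Hence $\delta\,\mathbb E[G\mid L,K]=\mu(W)$, and the remainder

$$R=\mathbb E\Big[\sum_{i<j}T_i\,\Big|\,L,K\Big]$$

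is independent of $W$. Using (12), we obtain

$$\omega\ge-\sqrt n\,\frac{1-x}{\sigma_j(x)}\,|\mu(W)|-\tilde O\big(1+|\mu(W)|\big)-|R|. \tag{13}$$

**Step 3: Earlier messages contribute little.** The first-order shifts nearly cancel. By (12),

$$\sum_{u:M_u=0}d_{i,u}=\frac{1-x_i}{\sigma_i(x_i)}-\frac{1-x_{i+1}}{\sigma_{i+1}(x_{i+1})}+\tilde O(1/n_i)=\tilde O\big(|x_i-x_{i+1}|+1/i\big).$$

We also have

$$\sum_ud_{i,u}^2=\tilde O(1/n_i),\qquad v_i\ge\frac1{\delta_i(\delta_i+1)n_i},\qquad\|x_i-x_{i+1}\|_2\le n_i^{-1/2}\le1/i.$$

Since $G_i$ is independent of $M$, these bounds give $\|T_i\|_2=\tilde O(\sqrt{n_i}/i)$. Now $n_i\le n(1+1/\delta)^{-(j-i)}$ and $1/i\le(1+j-i)/j$. Summing over $i$,

$$\|R\|_2=\tilde O(\sqrt n/j). \tag{14}$$

**Step 4: Bounding $\mathbb E\,\Xi$.** By the definition of $z_j$, we have $|h_j(z_j)-h_j(x)|\le|W|/\sqrt n$. Since $h_j'\ge1$, the quantity $\Gamma=\sqrt n\,|a-x|$ satisfies

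$$\Gamma\le|W|+3\delta,\qquad\frac{na^2}{K+1}\le\frac{2nx^2+2\Gamma^2}{K+1}\le2(1+\Gamma^2). \tag{15}$$

*Case $|W|\le\delta$.* The function $\sigma_j$ is $\sqrt\delta$-Lipschitz, so

$$n(a-x)\ge\sqrt n\,\sigma_j(x)\big(\delta+2\delta^{2/3}-|W|\big)-\tilde O(1),$$

$$a(1-x)\le\sigma_j(x)^2+\tilde O(n^{-1/2}).$$

Combining these with (13) and Lemma A.2(b),

$$\begin{aligned}a(n+1+\omega)-(K+1)&\ge\sqrt n\,\sigma_j(x)\big(\delta+2\delta^{2/3}-|W|-|\mu(W)|\big)-\tilde O(1)-a|R|\\&\ge\sqrt n\,\delta^{1/6}-\tilde O(1)-a|R|\\&\ge\sqrt n-a|R|.\end{aligned}$$

Apply $(u-v)_+\le u^2/(4v)$ in (10), and then use (15). This gives

$$\Xi\le\frac{a^3R^2}{2(K+1)}=\tilde O(R^2/n).$$

By (14), this case contributes $\tilde O(j^{-2})$ to $\mathbb E\,\Xi$.

*Case $|W|>\delta$.* The positive part in (10) is at most $(K+1-an)_++a\omega_-$. The first term is at most $1+\sqrt n\,\Gamma$, and it vanishes unless $a<(K+1)/n$. With (15), we get

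$$\Xi\le2(1+\Gamma)+4(1+\Gamma^2)\,\omega_-/\sqrt n.$$

Lemma A.2(a) gives $|\mu(W)|\le\delta(|W|+16\delta^2)$. So by (13),

$$\Xi=\tilde O\big((1+|W|)^3(1+|R|/\sqrt n)\big).$$

Since $R$ and $W$ are independent, (14) and Lemma A.2(c) bound the contribution of this case by $\tilde O(e^{-\delta(\delta-1)/2})$.

Finally, $\delta_j(\delta_j-1)/2=\log j+\sqrt{(\log j)/2}$. Thus, uniformly in $p$ and $j_0$,

$$\mathbb E\,\Xi\le\varepsilon_j:=C\delta_j^C\Big(j^{-2}+j^{-1}e^{-\sqrt{(\log j)/2}}\Big),\qquad\sum_j\varepsilon_j<\infty.$$

**Step 5: Conclusion.** Choose $j_0$ so that $\sum_{j\ge j_0}\varepsilon_j\le\beta$. Then (9) and the Borel–Cantelli lemma prove (ii) for $0<p<1$. The event bounded in Step 1 is that $\rho_t(K_{t-1}+1)>A_t$ in some round of the epoch. Its probability is a polynomial in $p$, so the bound extends to $p\in\{0,1\}$.

For (iii), replace $M$ by $1-M$ and negate all the noise in the reference model. This sends $p$ to $1-p$ and $z_j$ to $1-z_j$, and it leaves $b_j$ unchanged. So (9) also gives $\mathbb P(p<z_j-b_j)\le\varepsilon_j$. Almost surely, therefore, $|z_j-p|\le b_j$ for all large $j$. Then $z_j\to p$, and for $n_j<t\le n_{j+1}$,

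$$0\le A_t-p\le2b_j=(2+o(1))\,\sigma(p)\,\delta_j/\sqrt{n_j}=(2+o(1))\,\sigma(p)\,r(t).\qquad∎$$

### A.5 Proof of the Lower Bounds - Theorem 6.1

Put $e'_t=1$ if round $t$ is an overflow, and $e'_t=\mathrm{err}_t$ otherwise. By homogeneity, $e'_t$ has conditional mean at least $p$ given $Z_1,\dots,Z_{t-1}$, $X_t$ and the predictor's randomness.

**Part (i).** Here $e'_t=\mathrm{err}_t$ almost surely, so

$$\mathbb E(p-A_t)_+\le\mathbb E\big[(\mathrm{err}_t-A_t)\mathbf 1\{A_t<p\}\big]\le0.$$

Thus $A_t\ge p$ almost surely under $P_p$. The laws of any finite sample are mutually absolutely continuous across $p\in I$. Letting $p\uparrow\sup I$ along a sequence proves the claim.

**Part (ii).** Let $g_t=(p-A_t)_+$ and $H_T=\sum_{t\le T}g_t^2$. For bounded martingale differences $d_t$ and predictable $g_t$, the martingale $\sum_tg_td_t/(1+H_t)$ is bounded in $L^2$. By Kronecker's lemma, $\sum_{t\le T}g_td_t=o(H_T)$ almost surely on $\{H_\infty=\infty\}$.

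Apply this to $e_t$ and to $e'_t$, each centered in its own filtration. On $\{H_\infty=\infty\}$,

$$\sum_{t\le T}g_t\,\mathrm{err}_t\le\sum_{t\le T}g_tA_t+o(H_T),\qquad\sum_{t\le T}g_te'_t\ge p\sum_{t\le T}g_t-o(H_T).$$

Subtracting gives $\sum_{t\le T}g_t(e'_t-\mathrm{err}_t)\ge(1-o(1))H_T\to\infty$. The summand is nonzero only at an overflow, so there are infinitely many overflows.

**Part (iii).** Draw $p$ uniformly from a compact subinterval $I'\subset I$, and work under the joint law. Fix $\kappa\in(0,2)$. Choose $\theta\in(0,1)$ with $\kappa'=\kappa/\sqrt{1-\theta}<2$, and constants

$$\kappa'/2<c_1<c_2<c_3<1.$$

Put $\eta=(c_2-c_1)\min_{I'}\sigma/4$, and fix an integer $N\ge\eta^{-2}$. Write

$$t_j=N^j,\qquad r_j=r(t_j),\qquad\hat p_j=K_{t_j}/t_j,\qquad\hat\sigma_j=\sigma(\hat p_j).$$

Let $\mathcal F_j$ be generated by the first $t_j$ observations and the predictor's randomness.

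*Step 1: Small levels give an accurate estimator.* Define the $\mathcal F_j$-measurable variables

$$\bar A_j=\max_{(1-\theta)t_j<t\le t_j}A_t,\qquad m_j=\bar A_j-\tfrac12\kappa'\hat\sigma_jr_j.$$

Suppose that $\sum_t(p-A_t)_+^2<\infty$ and that the limit superior in (iii) is below $\kappa$. The first condition gives $(p-\bar A_j)_+=o(t_j^{-1/2})$. The second gives $\bar A_j-p\le\kappa'\sigma(p)r_j$ for large $j$. Since $\hat\sigma_j\to\sigma(p)$,

$$|m_j-p|\le c_1\hat\sigma_jr_j\quad\text{for all large }j. \tag{16}$$

*Step 2: The event (16) has probability zero.* Given $\mathcal F_j$, the posterior density of $p$ at $q\in I'$ is proportional to $\exp(-t_j\,\mathrm{kl}(\hat p_j,q))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By Pinsker's inequality, its normalizing integral is at most $\sqrt{\pi/(2t_j)}$.

At least one of the two intervals $\hat p_j\pm[c_2,c_3]\hat\sigma_jr_j$ lies at distance at least $c_2\hat\sigma_jr_j$ from $m_j$. Almost surely, both intervals eventually lie in $I'$. On them, Taylor's theorem gives

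$$t_j\,\mathrm{kl}(\hat p_j,q)\le(c_3^2+o(1))\log\log t_j.$$

Since $\log t_j=j\log N$ and $c_3<1$, almost surely for all large $j$,

$$\mathbb P\big(|p-m_j|\ge c_2\hat\sigma_jr_j\mid\mathcal F_j\big)\ge1/j. \tag{17}$$

By Hoeffding's inequality,

$$\mathbb P\big(|\hat p_{j+1}-p|>\eta r_j\big)\le2(j\log N)^{-4}.$$

So almost surely these deviations occur finitely often, and their conditional probabilities given $\mathcal F_j$ are summable. Together with (17), this shows that the $\mathcal F_{j+1}$-measurable events

$$\big\{|\hat p_{j+1}-m_j|\ge(c_2\hat\sigma_j-\eta)r_j\big\}$$

have conditional probabilities with an almost surely infinite sum. By Lévy's conditional Borel–Cantelli lemma, they occur infinitely often. Hence, infinitely often,

$$|p-m_j|\ge(c_2\hat\sigma_j-2\eta)r_j>c_1\hat\sigma_jr_j,$$

which contradicts (16).

Combining this with part (ii) and Fubini's theorem, over countably many choices of $\kappa$ and $I'$, proves (iii). ∎
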